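# Phantom Solutions of Blind Source Separation from Signature Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signature moments have been proposed as statistics for the independent component analysis of stochastic processes. They ignore how a sample path is parametrised, although independence of the components depends on this. We ask whether they still identify every linear mixture that is identified by its law. For two sources the answer is no: there are non-Gaussian sources with monotone analytic paths whose sum and difference become independent after a random change of time. So the Darmois–Skitovich theorem fails for signatures. For monotone sources the failure is rigid: it occurs only at the mixing angle $\pi/4$, and an atomless initial velocity must then be a linear function, a $\tanh$ or a $\sinh$ of a Gaussian variable. Without monotonicity there can be arbitrarily many false solutions. We prove that there are none for three or more sources in several broad classes, and none for centred Gaussian sources in any dimension.

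## 1. Introduction

Independent Component Analysis (ICA) rests on one implication for a process $S$ in $\mathbb R^d$ and an invertible matrix $A$:

$$\text{if } S \text{ and } AS \text{ both have independent components, then } A \text{ is monomial.}\tag{1}$$

By the theorem of Darmois and Skitovich [7, 18], this holds for non-deterministic components unless two of them are Gaussian with proportional covariances. See [6, 8] for its role in ICA.

Schell [16] builds a robust ICA procedure from the *signature moments* of the mixture, which are the expectations of its iterated integrals. He uses the moments of orders two and three, and proposes extensions to all orders. For mixtures of independent centred sources, these two orders depend only on the total increment, so the time structure can enter only at higher orders. But no order sees the speed at which a sample path is traversed. This leads to our question:

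$$\text{Does (1) hold if } AS \text{ only has the signature moments of a process with independent components?}\tag{2}$$

The answer limits every method based on signature moments. The following example shows that it can be negative.

**Example 1.1 (Two Explanations of One Recording).** Let $\xi_1,\xi_2$ be independent standard Gaussian variables, and put
$$S^i_t=\operatorname{artanh}(t\tanh\xi_i),\qquad t\in[0,1].$$
These sources are independent and centred, with monotone analytic paths. They are bounded at each $t<1$, so they are not Gaussian. The identity $\tanh x\pm\tanh y=\sinh(x\pm y)/(\cosh x\cosh y)$ gives
$$S^1_t\pm S^2_t=\operatorname{arsinh}\big(\tau(t)\sinh(\xi_1\pm\xi_2)\big),\qquad \tau(t)=t\,\frac{\cosh S^1_t\cosh S^2_t}{\cosh\xi_1\cosh\xi_2}.$$
The map $\tau$ is an increasing homeomorphism of $[0,1]$, and it is the same for both signs. Moreover, $\xi_1+\xi_2$ and $\xi_1-\xi_2$ are independent. Hence the mixture $(S^1+S^2,S^1-S^2)$ has, sample by sample, the signature of the independent pair $\operatorname{arsinh}(t\sinh(\xi_1\pm\xi_2))$. No signature statistic can tell whether this recording is mixed. ◆

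The closest earlier work is the following. Bonnier and Oberhauser [3, Thm. 1.2] use signature cumulants to characterise the independence of groups of components, each taken as an unparametrised path. Schell and Oberhauser [17] apply such cumulants to nonlinear ICA, where identifiability is derived from the law of the timed process. Heurtebise et al. [11] prove identifiability under deterministic delays and dilations. We know of no treatment of (2) in this literature.

Two results from elsewhere are related to what we find. Letac [13] shows that three or more independent variables with a uniformly distributed direction are Gaussian, whereas two need not be. The identity in Example 1.1 is a degenerate case of the elliptic addition formulas behind the exceptional webs of Pirio and Trépreau [15].

We call a false solution as in Example 1.1 a *phantom* (Section 2). Our contributions are as follows.

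- Phantoms exist in the plane, both for monotone analytic sources and, in any finite number, for finitely valued sources (Theorem 3.1).
- For $d\ge3$ there are none if the components are strictly monotone with random increments, or more generally controlled by their increments. The same holds for time series with a density and for Langevin-type sources (Theorems 4.3 and 4.5).
- A monotone planar source has at most one phantom up to monomial factors, and having one determines much of its structure (Theorem 4.7). For sources driven by autonomous differential equations, Example 1.1 is the only possibility (Corollary 4.8).
- Centred Gaussian sources have no phantoms (Theorem 4.9).

No stationarity is assumed anywhere. Section 5 draws the consequences for blind inversion and states what remains open. Four auxiliary lemmas are proved in the appendix.

**Convention.** A *path* is an absolutely continuous map $x:[0,1]\to\mathbb R^d$ with $x_0=0$, and $L(x)$ is its length. A *signal* is a random path. A *product signal* is a signal with mutually independent components. We write $\mathrm M_d$ for the monomial matrices, and $H=\begin{pmatrix}1&1\\1&-1\end{pmatrix}$.

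## 2. The Problem of Source Separation from Signatures

This section turns (2) into a precise statement and collects the known results that we use.

### 2.1. Signals and Their Signatures

The signature $\mathfrak{sig}(x)$ is the family of all integrals
$$\int_{t_1<\dots<t_m}\mathrm dx^{i_1}_{t_1}\cdots\mathrm dx^{i_m}_{t_m}.$$
Their expectations are the signature moments of order $m$. We write $X\simeq Y$ if $\mathfrak{sig}(X)$ and $\mathfrak{sig}(Y)$ have the same law. A path is *reduced* if $t\mapsto\mathfrak{sig}(x|_{[0,t]})$ is injective, and a signal is reduced if almost all its paths are. Invertible linear maps preserve both notions.

We use three published facts.

**(F1)** [10, 2] The signature is invariant under increasing reparametrisation. Two reduced paths with the same signature differ by an increasing homeomorphism of $[0,1]$. A path with trivial signature factors through a loop in a real tree.

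**(F2)** [5, Prop. 6.1] A signature law is determined by its moments if the expected signature has infinite radius of convergence. In particular, if $\mathbb E e^{cL(X)}<\infty$ for all $c$ and $Y$ has the same signature moments as $X$, then $X\simeq Y$.

**(F3)** [7, 18] Let $Z_1,\dots,Z_d$ be independent. If $\sum a_jZ_j$ and $\sum b_jZ_j$ are independent, then $Z_j$ is Gaussian, possibly constant, whenever $a_jb_j\neq0$.

A loop in a real tree fails to be locally injective at some interior time. So every path that is locally injective on $(0,1)$ is reduced.

If $X\simeq Y$, we can couple the two signals so that their signatures agree almost surely. If both are reduced, (F1) then gives
$$X=Y\circ\tau\tag{3}$$
for a random increasing homeomorphism $\tau$, which is found by matching arc lengths.

### 2.2. Phantoms

**Definition 2.1.** A *source* is a reduced product signal with no deterministic component. A matrix $A\in\mathrm{GL}_d$ is a *phantom* of the source $S$ if $AS\simeq\tilde S$ for some reduced product signal $\tilde S$, although $AS$ is not a product signal.

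Two components are *Gaussian twins* if they are Gaussian with proportional covariance functions. A matrix is *irreducible* if the bipartite graph of its non-zero entries is connected. In an irreducible orthogonal matrix of size at least two, every row and column has at least two non-zero entries. We need (1) in the following standard form.

**Lemma 2.2.** *Let $S$ and $AS$ be product signals, where $A\in\mathrm{GL}_d$ and no component of $S$ is deterministic. After permuting and rescaling the components of both signals, $A$ is block diagonal with irreducible orthogonal blocks. The components of $S$ in any block of size at least two are Gaussian twins. The same holds for random vectors.*

Thus phantoms are exactly the ambiguities that signatures add to the classical ones.

## 3. Phantoms in the Plane

We give two constructions. The first extends the mechanism of Example 1.1. Let $\mathcal J$ consist of the functions $x$, $\tanh cx$ and $\sinh cx$, for $c>0$. For each $\varphi\in\mathcal J$ there are $\varphi^*\in\mathcal J$ and a smooth function $\lambda_\varphi>0$ with
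$$\varphi(x)\pm\varphi(y)=\lambda_\varphi(x,y)\,\varphi^*(x\pm y).\tag{4}$$
They are given by the following table.

| $\varphi$ | $\varphi^*$ | $\lambda_\varphi$ |
|---|---|---|
| $x$ | $x$ | $1$ |
| $\tanh cx$ | $\sinh cx$ | $1/(\cosh cx\cosh cy)$ |
| $\sinh cx$ | $\tanh(cx/2)$ | $\cosh cx+\cosh cy$ |

For $\varphi,\chi\in\mathcal J$, let $x=F_{\varphi,\chi}(t,a)$ be the solution of
$$(1-t)\,\varphi(x)=t\,\chi(a-x).\tag{5}$$

**Theorem 3.1 (Existence).**

1. *Let $\varphi,\chi\in\mathcal J$ not both be linear, and let $\xi_1,\xi_2$ be independent standard Gaussian variables. Then $S^i_t=F_{\varphi,\chi}(t,\xi_i)$ is a centred source with strictly monotone analytic components, and $H$ is a phantom of $S$.*
2. *For each $n\ge2$ there is a centred planar source with finitely many sample paths for which the rotations by $j\pi/(2n)$, $0<j<n$, are all phantoms.*

*Proof.* (1) The difference of the two sides of (5) has positive derivative in $x$ and vanishes between $0$ and $a$. So $F_{\varphi,\chi}$ is well defined, analytic and odd in $a$, and it runs from $0$ to $a$. Its velocity
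$$\partial_tF_{\varphi,\chi}=\frac{\varphi(x)+\chi(a-x)}{(1-t)\varphi'(x)+t\chi'(a-x)}$$
has the sign of $a$.

Put $U^\pm=S^1\pm S^2$ and $\eta^\pm=\xi_1\pm\xi_2$. Adding and subtracting the two equations (5) and using (4), we obtain
$$(1-t)\,\alpha_t\,\varphi^*(U^\pm_t)=t\,\beta_t\,\chi^*(\eta^\pm-U^\pm_t),$$
where $\alpha_t=\lambda_\varphi(S_t)$ and $\beta_t=\lambda_\chi(\xi-S_t)$. Hence
$$U^\pm_t=F_{\varphi^*,\chi^*}(\tau(t),\eta^\pm),\qquad\tau(t)=\frac{t\beta_t}{(1-t)\alpha_t+t\beta_t}.$$
The map $\tau$ is continuous and fixes $0$ and $1$. It is injective because the path $HS$ is injective. Since $\eta^+$ and $\eta^-$ are independent, $HS$ is a reparametrised source.

If $HS$ were a product signal, $S^1$ would be Gaussian by Lemma 2.2. Its velocities $\dot S^1_0=\chi(\xi_1)/\varphi'(0)$ and $\dot S^1_1=\varphi(\xi_1)/\chi'(0)$ would then be jointly Gaussian with $\xi_1$. This would make $\varphi$ and $\chi$ linear.

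(2) Put $N=2n$ and $\delta=\pi/N$, and fix $r\in(\cos\delta,1)$. For $k\in\mathbb Z$ let
$$u_k=(\cos k\delta,\sin k\delta),\qquad p_k=r^{|\lfloor k/N\rfloor|}.$$
Let $\gamma$ be the polygon through the points $p_ku_k$. It spirals out of the origin and back into it, and it has finite length. Its polar angle increases strictly, so it is reduced.

Since $r>\cos\delta$, the edge $e_k=p_{k+1}u_{k+1}-p_ku_k$ satisfies $u_k\cdot e_k<0<u_{k+1}\cdot e_k$. Therefore $u_j\cdot e_k$ is positive for $j-k\in\{1,\dots,N\}$ modulo $2N$, and negative otherwise. For $0\le j<N$, the function $u_j\cdot\gamma$ thus turns exactly at the vertices with indices $j+mN$, $m\in\mathbb Z$, and is strictly monotone between them. Its turning values $(-1)^mr^{|m|}$ do not depend on $j$. So there are increasing homeomorphisms $\sigma_j$, piecewise linear on $(0,1)$, with
$$u_j\cdot\gamma\circ\sigma_j=u_0\cdot\gamma=:h.$$

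Let $g$ be uniform on the dihedral group generated by the rotation through $\delta$ and the two coordinate reflections. The first coordinate of $g\gamma$ is $\varepsilon\,u_j\cdot\gamma$ for a unique sign $\varepsilon=\varepsilon(g)$ and index $j=j(g)\in\{0,\dots,N-1\}$. Define $S=g\gamma\circ\sigma_j$, so that $S^1=\varepsilon h$.

Multiplying $g$ on the left by a coordinate reflection changes the sign of one component of $S$ and fixes the other. Hence both components are symmetric, and $\varepsilon$ is independent of $S^2$. So $S$ is a centred source. For each rotation $R$ in the group, $Rg$ has the law of $g$, which gives $RS\simeq S$. If $R$ is not monomial, then $RS$ is not a product signal by Lemma 2.2. ∎

## 4. Rigidity

We now show that phantoms are exceptional. The basic tool is to condition on the final value of the signal, which preserves independence in both coordinate systems at once.

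### 4.1. Anchored Sources

**Definition 4.1.** A source $S$ is *anchored* if the following hold for each $i$:

- the final value $S^i_1$ is not deterministic;
- almost surely, $S^i$ is constant on no interval;
- $\|S^i\|_\infty\le\omega(|S^i_1|)$ almost surely, for some continuous increasing $\omega$ with $\omega(0)=0$.

Strictly monotone components with random final values are anchored, with $\omega=\mathrm{id}$. The definition allows arbitrary randomness beyond the final value. The next lemma shows that a phantom removes this randomness.

Let $S$ be anchored and $AS\simeq\tilde S$ for a reduced product signal $\tilde S$. Couple them so that $AS=\tilde S\circ\tau$, and put $\xi=S_1$ and $\eta=\tilde S_1=A\xi$. Applying Lemma 2.2 to $\xi$, we may assume that $A$ is block diagonal. Suppose that it has a block $Q=(q_{kj})$ of size $n\ge2$, acting on the first $n$ coordinates. Then $(\xi_1,\dots,\xi_n)$ is a non-degenerate Gaussian vector.

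**Lemma 4.2.** *There are continuous functions $F_j,G_k:[0,1]\times\mathbb R\to\mathbb R$ with $F_j(\cdot,0)=G_k(\cdot,0)=0$ such that, almost surely,*
$$S^j=F_j(\cdot,\xi_j),\qquad\tilde S^k=G_k(\cdot,\eta_k)\qquad(j,k\le n).$$
*For some modulus $\tilde\omega$, all $t$, all $a\in\mathbb R^n$ and $b=Qa$, they satisfy*
$$\Big|\sum_kq_{kj}G_k(t,b_k)\Big|\le\omega(|a_j|),\qquad\Big|\sum_jq_{kj}F_j(t,a_j)\Big|\le\tilde\omega(|b_k|).\tag{6}$$
*If $\omega=\mathrm{id}$, then $\tilde\omega=\mathrm{id}$ and all these functions are $1$-Lipschitz in their second argument.*

### 4.2. Three or More Sources

**Theorem 4.3.** *For $d\ge3$, an anchored source has no phantom.*

*Proof.* We use the setting of Lemma 4.2. If there is no block of size $n\ge2$, then $A$ is monomial and there is nothing to prove.

*Case $n<d$.* The paths $Q(S^1,\dots,S^n)$ and $(\tilde S^1,\dots,\tilde S^n)$ are functions of $(\xi_1,\dots,\xi_n)$. The map $\tau$ matches their strictly increasing arc lengths. So $\tau$ is a function of $(\xi_1,\dots,\xi_n)$, or equivalently of $(\eta_1,\dots,\eta_n)$.

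Let $Z=S^d$. Then $Z=\tilde Z\circ\tau$ for a linear combination $\tilde Z$ of $\tilde S^{n+1},\dots,\tilde S^d$. Each of $Z$ and $\tilde Z$ is independent of $\tau$. Put $m(t)=\mathbb E\arctan L(Z|_{[0,t]})$, and define $\tilde m$ in the same way from $\tilde Z$. Conditioning on $\tau$ gives $m(t)=\tilde m(\tau(t))$ almost surely. Since $\tilde m$ is strictly increasing, $\tau$ is deterministic. Hence $AS$ is a product signal.

*Case $n=d$.* Suppose that every column had exactly two non-zero entries. By orthogonality, two columns sharing one row would share both, and irreducibility would force $n=2$. So some column has at least three non-zero entries.

Fix $t$ and any column $j$. For $q_{kj}\ne0$ put $g_k(r)=q_{kj}G_k(t,r/q_{kj})$. By (6),
$$\sum_kg_k(r_k)=0\quad\text{whenever}\quad\sum_kr_k=0.$$
In particular $g_l(-r)=-g_k(r)$ for $k\ne l$. If the column has at least three non-zero entries, it follows that the $g_k$ coincide and are additive. By continuity, $G_k(t,b)=h(t)b$ for these $k$. The relation $g_l(-r)=-g_k(r)$, applied in the other columns, carries this formula to all $k$ by irreducibility.

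Thus $\tilde S_t=h(t)\eta$ and $S_t=h(\tau(t))\xi$. The factor $h(\tau(t))=F_j(t,\xi_j)/\xi_j$ is a function of $\xi_1$ and also of $\xi_2$. It is therefore a deterministic function $c(t)$, and $AS_t=c(t)\eta$ is a product signal. ∎

A second criterion covers sources that are not controlled by their final values.

**Definition 4.4.** A signal $X$ is *legible* if, for all $k\ne l$, the path $(X^k,X^l)$ is almost surely a measurable function of its own signature.

**Theorem 4.5.** *Let $d\ge3$. If $X$ is legible and $X\simeq\tilde S$ for a product signal $\tilde S$, reduced or not, then $X$ is a product signal.*

*Proof.* Couple the signals so that their signatures agree, and let $k,l,m$ be distinct. A bounded function $W$ of $X^k$ is then a function of $(\tilde S^k,\tilde S^l)$ and also of $(\tilde S^k,\tilde S^m)$. By independence,
$$W=\mathbb E[W\mid\tilde S^k,\tilde S^m]=\mathbb E[W\mid\tilde S^k].$$
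So each $X^k$ is a function of $\tilde S^k$ alone. ∎

This use of perfect correlation is familiar from triangle networks [9]. Together with the next lemma, the theorem excludes phantoms for two standard models when $d\ge3$.

**Lemma 4.6.** *The signal $AS$ is legible for every $A\in\mathrm{GL}_d$ in each of the following cases:*

1. *$S$ linearly interpolates a time series on a fixed finite grid, and its increments have a joint density;*
2. *the law of $\dot S$ is absolutely continuous with respect to that of a non-degenerate Brownian motion with some initial distribution.*

Both theorems fail for $d=2$: in Example 1.1, $S$ is anchored and $HS$ is legible. Some hypothesis is also needed for $d\ge3$, because the phantom of Example 1.1 survives if we add components that move only after the first two have stopped.

### 4.3. Two Monotone Sources

The following theorem takes the place of the Darmois–Skitovich theorem in the plane. Its first two parts assume no smoothness.

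**Theorem 4.7.** *Let $S$ be a planar source whose components are strictly monotone and have non-deterministic final values. Suppose that $S$ has a phantom. Then, after rescaling the components, the following hold.*

1. *The phantoms of $S$ are exactly the matrices in $\mathrm M_2\cdot H$.*
2. *The final values $\xi_i=S^i_1$ are Gaussian with equal variances, and $S^i_t=F(t,\xi_i)$ for a single continuous function $F$. In its second argument, $F$ is odd, non-decreasing and $1$-Lipschitz.*
3. *If $\dot S^1_0$ exists almost surely and its law has no atoms, then $\dot S^i_0=C\varphi(\xi_i)$ for some $C>0$ and $\varphi\in\mathcal J$.*

By Theorem 3.1, every $\varphi\in\mathcal J$ occurs. So the initial velocity is Gaussian or belongs to one of Johnson's families $S_B$ and $S_U$ [12].

Part (3) rests on the following lemma. Its elliptic local solutions are classical, cf. [15]. We need a version without regularity assumptions.

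**Lemma A.** *Let $\varphi,\psi:(0,\infty)\to(0,\infty)$ be non-decreasing, and suppose that*
$$\frac{\psi(a-b)}{\psi(a+b)}=\frac{\varphi(a)-\varphi(b)}{\varphi(a)+\varphi(b)}\quad\text{for almost all }a>b>0.\tag{7}$$
*Then $\varphi$ is a positive multiple of an element of $\mathcal J$.*

*Proof of Theorem 4.7.* Let $A$ be a phantom. It is not monomial, so Lemma 4.2 applies with $n=2$ and $\omega=\mathrm{id}$. Rescale the components of $S$ and $\tilde S$ so that
$$A(x,y)=(y-x,\;y-\kappa x).$$
Independence of $\eta_1$ and $\eta_2$ gives $\kappa=-\operatorname{Var}\xi_2/\operatorname{Var}\xi_1<0$. Exchanging the rows and rescaling again replaces $\kappa$ by $1/\kappa$, so we may assume $-1\le\kappa<0$.

In these coordinates, (6) yields, for all real $a,b$,
$$|F_2(t,b)-F_1(t,a)|\le|b-a|,\qquad|F_2(t,b)-\kappa F_1(t,a)|\le|b-\kappa a|,$$
$$|G_2(s,b)-G_1(s,a)|\le|b-a|.$$
Hence $F_1=F_2=:F$, $G_1=G_2=:G$, and
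$$F(t,\kappa a)=\kappa F(t,a).\tag{8}$$
For almost all $(a,b)$, the coupling gives an increasing homeomorphism $t\mapsto s$ with
$$G(s,b-a)=F(t,b)-F(t,a),\qquad G(s,b-\kappa a)=F(t,b)-\kappa F(t,a).\tag{9}$$
By continuity and compactness, for *every* $(a,b)$ each $s$ admits a $t$ satisfying (9), and each $t$ admits such an $s$.

*The angle.* Suppose that $|\kappa|<1$. As $G(s,\cdot)$ is Lipschitz, we can choose $b\neq0$ such that $F(\cdot,b)$ is strictly monotone and $G(s,\cdot)$ is differentiable at $b$ for all rational $s$. Fix a rational $s$, and let $t_a$ solve (9).

As $a\to0$ we have $F(t_a,b)\to G(s,b)$. So $t_a$ tends to the unique $t(s)$ with $F(t(s),b)=G(s,b)$. Subtracting the equations in (9) gives
$$\frac{F(t_a,a)}a=\frac{G(s,b-\kappa a)-G(s,b-a)}{(1-\kappa)a}\longrightarrow\partial_2G(s,b).$$
Take $a=\kappa^ma_0$ with $a_0\neq0$ and $m\to\infty$. By (8), the left side tends to $F(t(s),a_0)/a_0$. Thus $F(t(s),\cdot)$ is linear.

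The map $s\mapsto t(s)$ is continuous on $[0,1]$ and fixes both endpoints, so its values at the rationals are dense. Therefore $F(t,a)=h(t)a$ for all $t$. But then $AS_t=h(t)\eta$ is a product signal, which contradicts the choice of $A$.

So $\kappa=-1$. The variances of $\xi_1$ and $\xi_2$ agree, and $A\in\mathrm M_2\cdot H$. Equality of the variances fixes the rescaling of $S$ up to signs and a common factor, and these do not change the set $\mathrm M_2\cdot H$. This proves (1).

*The shape.* By (8), $F$ is odd in its second argument. By (9) with $b=0$, so is $G$. Hence (9) becomes
$$G(s,a\pm b)=F(t,a)\pm F(t,b).\tag{10}$$
Monotonicity of the paths gives $F(t,a)\ge0$ for $a\ge0$. By (10) with $b=0$, the same holds for $G$. The identities $F(t,a)-F(t,b)=G(s,a-b)$ and $G(s,a+b)-G(s,a-b)=2F(t,b)$ now show that $F(t,\cdot)$ and $G(s,\cdot)$ are non-decreasing. This proves (2).

*The velocity.* The limit $\varphi(a)=\lim_{t\downarrow0}F(t,a)/t$ exists for almost all $a$, and it is odd and non-decreasing. As $\varphi(\xi_1)$ has no atoms, $\varphi(a)\neq0$ and $\varphi(a)\ne\pm\varphi(b)$ almost everywhere. By (10), for almost all $(a,b)$,
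$$\lim_{s\downarrow0}\frac{G(s,a-b)}{G(s,a+b)}=\frac{\varphi(a)-\varphi(b)}{\varphi(a)+\varphi(b)}\in\mathbb R\setminus\{0\}.$$
By Fubini's theorem there is $u_0>0$ such that $\psi(v)=\lim_{s\downarrow0}G(s,v)/G(s,u_0)$ exists and is non-zero for almost all $v$. Both $\varphi$ and $\psi$ extend to positive non-decreasing functions on $(0,\infty)$, and they satisfy (7). Lemma A gives (3). ∎

This yields a complete classification for the flows of the equations $t\dot x=\Phi_i(x)/\Phi_i'(x)$, which are autonomous in the time $\log t$.

**Corollary 4.8.** *Let $\Phi_1,\Phi_2\in C^1(\mathbb R)$ satisfy $\Phi_i(0)=0$ and $\Phi_i'>0$. Let $\xi_1,\xi_2$ be independent, non-deterministic and almost surely non-zero. The source $S^i_t=\Phi_i^{-1}(t\Phi_i(\xi_i))$ has a phantom if and only if, after rescaling its components, the $\xi_i$ are Gaussian with equal variances and the $\Phi_i$ are both multiples of $\tanh$ or both multiples of $\sinh$.*

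*Proof.* Necessity follows from Theorem 4.7, since $\dot S^i_0=\Phi_i(\xi_i)/\Phi_i'(0)$ and since $HS$ is a product signal in the linear case.

For sufficiency, the computation in Example 1.1 holds for all independent Gaussian $\xi_i$ of equal variance. It gives $HS\simeq\tilde S$ with $S$ of $\tanh$ type and $\tilde S$ of $\sinh$ type, and hence also $H\tilde S\simeq2S$. Every source of either type arises in this way. Neither type is Gaussian, so $HS$ and $H\tilde S$ are not product signals by Lemma 2.2. ∎

### 4.4. Gaussian Sources

Gaussian sources are the exceptional case of the classical theory. They lose nothing further when the parametrisation is removed.

**Theorem 4.9.** *Let $X$ be a centred Gaussian signal and $L_k=L(X^k)$. For all $k,l,s,t$,*
$$\operatorname{Cov}(X^k_s,X^l_t)^2\le\tfrac{\pi^2}2\,\mathbb EL_k\,\mathbb EL_l\,\operatorname{Cov}(L_k,L_l).\tag{11}$$
*Consequently, a centred Gaussian source has no phantom in any dimension.*

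*Proof.* The lengths are square integrable by Fernique's theorem. For almost all $(u,v)$, the derivatives $\dot X^k_u$ and $\dot X^l_v$ exist almost surely and are centred and jointly Gaussian. Let $\sigma_k(u)$ and $\sigma_l(v)$ be their standard deviations, and let $\rho=\rho(u,v)$ be their correlation, taken as zero if either is degenerate. The formula for the absolute product moment [14] gives
$$\operatorname{Cov}(|\dot X^k_u|,|\dot X^l_v|)=\tfrac2\pi\sigma_k\sigma_l\big(\sqrt{1-\rho^2}+\rho\arcsin\rho-1\big)\ge\tfrac1\pi\sigma_k\sigma_l\rho^2.$$
Hence $\iint\sigma_k\sigma_l\rho^2\le\pi\operatorname{Cov}(L_k,L_l)$. We also have $\int\sigma_k=\sqrt{\pi/2}\,\mathbb EL_k$ and $|\operatorname{Cov}(X^k_s,X^l_t)|\le\iint\sigma_k\sigma_l|\rho|$. The Cauchy–Schwarz inequality gives (11).

Now let $X=AS\simeq\tilde S$ for a reduced product signal $\tilde S$. By (3), $L_k=L(\tilde S^k)$, so the $L_k$ are independent. By (11), the components of $X$ are uncorrelated and therefore independent. ∎

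## 5. Applications

We return to the recovery of $A^{-1}$ from the signature moments of an observable $X=AS$.

### 5.1. Blind Inversion from All Signature Moments

**Proposition 5.1.** *Let $S$ be a source without Gaussian twins, with $\mathbb Ee^{cL(S)}<\infty$ for all $c$. Suppose that $S$ is centred Gaussian, or that $d\ge3$ and $S$ is anchored or as in Lemma 4.6. For $\theta\in\mathrm{GL}_d$, the signal $\theta X$ has the signature moments of a reduced product signal if and only if $\theta\in\mathrm M_d\cdot A^{-1}$.*

*Proof.* If the moments agree, then so do the signature laws, by (F2). Since $\theta A$ is not a phantom, $\theta AS$ is a product signal, and Lemma 2.2 gives $\theta A\in\mathrm M_d$. The converse is immediate. ∎

In contrast, no function of the signature moments is an ICA-inversion in the sense of [16] on a class that contains both sources of Example 1.1. This is consistent with the inversion theorem in [16, Sect. 5.2], which allows at most one source with a vanishing third moment.

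### 5.2. The Order Needed for Gaussian Sources

Let $S$ be a centred Gaussian source with $\operatorname{Var}S^i_1=1$. After whitening, $X=QS$ with $Q$ orthogonal. The moments of order at most three do not depend on $Q$, but order four often suffices. The following statistic is a signature analogue of Cardoso's fourth-order matrix [4].

**Proposition 5.2.** *Put $v_i(t)=\operatorname{Var}S^i_t$ and $r_i(t)=\operatorname{Cov}(S^i_t,S^i_1)$. Then*
$$\mathbb E\Big[\Big(\int_0^1|X_t|^2\,\mathrm dX_t\Big)X_1^\top\Big]=Q\operatorname{diag}(m_i)\,Q^\top,\qquad m_i=1+\sum_{j\ne i}\int_0^1v_j\,\mathrm dr_i.$$
*So the moments of order four determine $Q$, up to the order and signs of its columns, whenever the $m_i$ are distinct. However, no fixed order suffices for all Gaussian sources without twins.*

*Proof.* By the shuffle identity, the left side is linear in the moments of order four. It is orthogonally equivariant, so we may take $Q=I$. The off-diagonal entries then vanish by symmetry. Wick's formula gives
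$$\mathbb E\big[|S_t|^2\dot S^i_tS^i_1\big]=\sum_{j\ne i}v_j\dot r_i+\frac{\mathrm d}{\mathrm dt}(v_ir_i),$$
which integrates to $m_i$.

For the last claim, fix an order $m\geq1$. Take a non-trivial reduced word in the $(m+1)$-th term of the lower central series of the free group on two letters. Its lattice loop has trivial signature up to order $m$. Let $h$ be the segment from $0$ to $(1,1)$ followed by this loop. For independent standard Gaussian $\xi_i$, the source $(\xi_1h^1,\xi_2h^2)$ has no twins, because $h$ does not lie in a line. Up to order $m$ it has the signature of $t\mapsto t\xi$, whose law is rotation invariant. ∎

For example, $S^i_t=\xi_it^{p_i}$ with $p_i>0$ gives $m_i=\frac23+\sum_jp_i/(p_i+2p_j)$. These numbers are distinct exactly when the exponents are.

### 5.3. Extensions and Outlook

Two questions remain open. First, Theorem 4.7 reduces the monotone planar problem to equation (10) and determines the initial velocities, but we have not listed all solutions of (10). Second, we do not know whether a source in dimension $d\ge3$ can have a phantom if its components are constant on no interval. Such a source could not be anchored or centred Gaussian, and the offending mixture could not be legible.

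## Appendix A. Technical Proofs

### A.1. Proof of Lemma 2.2

The argument is classical, cf. [1, 6]. Let $J$ be the set of columns with at least two non-zero entries. Applying (F3) to the variables $\sum_\nu c_\nu S^j_{t_\nu}$ shows that $S^j$ is Gaussian for $j\in J$. Let $R_j$ be its covariance function, and rescale so that $\int R_j(t,t)\,\mathrm dt=1$.

Write $AS=N+\Gamma$, where $\Gamma$ collects the columns in $J$. The components of $N$ are independent of each other and of $\Gamma$. Their finite-dimensional characteristic functions do not vanish near zero. So those of $\Gamma$ factorise near zero, and the components of $\Gamma$ are uncorrelated.

It follows that the rows of $(a_{kj})_{j\in J}$ are orthogonal, so exactly $|J|$ of them are non-zero. The remaining rows of $A$ form an invertible matrix on the remaining columns, each of which has only one non-zero entry. After permutations and normalisation of the rows, $A$ is therefore the direct sum of an identity matrix and an orthogonal matrix $Q$.

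The matrix $Q\operatorname{diag}(R_j(s,t))Q^\top$ is diagonal for all $s,t$. So each row of $Q$ is an eigenvector of $\operatorname{diag}(R_j(s,t))$. Hence the $R_j$ agree on the support of each row, and thus on each irreducible block. For a random vector $\xi$, apply this to the signal $t\mapsto t\xi$. ∎

### A.2. Proof of Lemma 4.2

Almost surely,
$$\Big\|\sum_kq_{kj}\tilde S^k\Big\|_\infty=\|S^j\|_\infty\le\omega(|\xi_j|).$$
Condition on $(\eta_1,\dots,\eta_n)=b=Qa$. The $\tilde S^k$, $k\le n$, are then bounded and independent, and the law of $\tilde S^k$ depends only on $b_k$. For rational $t$, their conditional variances $V_k$ satisfy
$$\sum_kq_{kj}^2V_k(t,b_k)\le\omega(|a_j|)^2\quad\text{for Lebesgue-almost all }b.$$

Given $k$, choose $j$ with $q_{kj}\ne0$. Column $j$ has a second non-zero entry. So for any fixed $b_k$, the number $a_j=\sum_lq_{lj}b_l$ is arbitrarily small on open sets of the other coordinates. By Fubini's theorem, $V_k(t,b_k)=0$ for almost all $b_k$. Hence $\tilde S^k=G_k(\cdot,\eta_k)$, and the first inequality in (6) holds for almost all $b$.

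Let $E$ be the full-measure set of values $b_k$ for which this inequality holds for almost all choices of the other coordinates. For $b_k,b_k'\in E$, apply it at two points that differ only in the $k$-th coordinate, and let $a_j\to0$ at the first point. The triangle inequality gives
$$|q_{kj}|\,\|G_k(\cdot,b_k)-G_k(\cdot,b_k')\|_\infty\le\omega(|q_{kj}|\,|b_k-b_k'|).$$
So $G_k$ has a continuous version. Its modulus in the second argument is $\tilde\omega(r)=\max_q\omega(|q|r)/|q|$, where $q$ ranges over the non-zero entries of $Q$. The first inequality in (6) now holds for all $b$, and $b=0$ gives $G_k(\cdot,0)=0$.

It follows that $\|\tilde S^k\|_\infty\le\tilde\omega(|\eta_k|)$. Since $\sum_jq_{kj}S^j=\tilde S^k\circ\tau$, we can repeat the argument with $S$ and $\tilde S$ exchanged. This yields the $F_j$ and the second inequality in (6). If $\omega=\mathrm{id}$, all the moduli obtained are the identity. ∎

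### A.3. Proof of Lemma 4.6

Let $Y$ consist of two components of $AS$. By Lusin's theorem, it suffices to show that the signature is injective on a set of full measure for the law of $Y$.

(1) Almost surely, consecutive edges of the polygon $Y$ are non-zero and not parallel. Such a polygon is reduced, so its signature determines it up to parametrisation by (F1). Its endpoints and corners are its values on the grid, and these determine $Y$.

(2) The property passes to absolutely continuous laws. We may therefore assume that $v=\dot Y$ is a planar Brownian motion with invertible covariance matrix $\Gamma$. Almost surely $v_t\ne0$ for all $t>0$. So $Y$ is reduced, and its signature determines its parametrisation by arc length $\ell$.

Let $\vartheta$ be the angle of $v$ and $\nu$ the unit normal. By Itô's formula, $\mathrm d\langle\vartheta\rangle=|v|^{-2}\nu^\top\Gamma\nu\,\mathrm dt$. Quadratic variation commutes with the continuous time change $\mathrm d\ell=|v|\,\mathrm dt$, so
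$$\frac{\mathrm d\langle\vartheta\rangle}{\mathrm d\ell}=\frac{\nu^\top\Gamma\nu}{|v|^3}.$$
Almost surely, both the left side and $\nu$ can be computed from the arc-length parametrisation. This recovers $|v|$, and hence $t=\int\mathrm d\ell/|v|$. ∎

### A.4. Proof of Lemma A

Pass to right-continuous versions. Approaching a pair $(a,b)$ so that $a$, $b$ and $a-b$ all decrease shows that (7) holds for all $a>b>0$. In particular $\varphi$ is strictly increasing. With $\Lambda=\log\psi$, equation (7) reads
$$\Lambda(a+b)-\Lambda(a-b)=2\operatorname{artanh}\big(\varphi(b)/\varphi(a)\big).\tag{12}$$

The monotone function $\Lambda$ is differentiable at some point. Using this point as $a$ shows that $\varphi(b)/b$ has a finite limit $c_0$ as $b\downarrow0$. By (12), $\Lambda$ is then locally Lipschitz, with $\Lambda'=c_0/\varphi$ almost everywhere. Since $\Lambda$ is not constant, $c_0>0$, and we normalise $c_0=1$.

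Extend $\varphi$ to an odd function. For $|b|<a$,
$$\varphi(b)=\varphi(a)\tanh\tfrac12\big(\Lambda(a+b)-\Lambda(a-b)\big).$$
So $\varphi$ is as smooth on $\mathbb R$ as $\Lambda$ is on $(0,\infty)$. Together with $\Lambda'=1/\varphi$, this shows inductively that both functions are $C^\infty$.

Write $\varphi(b)=b+kb^3+O(b^5)$ and $w=1/\varphi$. The coefficient of $b^3$ in (12) gives $w''=6kw+2w^3$. Integrating, we get $w'^2=w^4+6kw^2+e$ for a constant $e$, that is,
$$\varphi'^2=1+6k\varphi^2+e\varphi^4.$$

Recall that $\varphi$ is finite and strictly increasing on all of $\mathbb R$. If $\varphi$ is bounded, its limit is a root of the quartic on the right. This root is multiple, because a simple root would be reached in finite time. The quartic is then $(1-c^2\varphi^2)^2$ for some $c>0$, and $\varphi(x)=c^{-1}\tanh cx$.

If $\varphi$ is unbounded, then $e<0$ would make the quartic negative, and $e>0$ would cause blow-up in finite time. So $e=0$ and $k\ge0$. This gives $\varphi(x)=x$ or $\varphi(x)=c^{-1}\sinh cx$. ∎
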